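# What Is a Hidden Index Worth? Tight Bounds for Subset Counting from Sampled Bits with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized index mechanisms for local differential privacy (LDP) sample a few bits of a user's item vector and withhold their positions. We determine how much accuracy this secrecy can buy. Suppose that each of $n$ users reads at most $s$ of her $d$ bits and reports once. Privacy must hold for all vectors, and accuracy for users with at most $K$ items. For $n^{-1/2}\le\epsilon\le1$, we find the minimax mean squared error of a subset counting query up to absolute constants, both with published and with hidden indexes.

Hiding the indexes reduces the error by a factor of at most $O(1+\min\{s,\ln(1/\epsilon)\}^2)$. A new one-bit mechanism built on Chebyshev polynomials attains this factor for suitable $n$ and $d$. For unbiased estimation with $K=1$ in large categories, we obtain the leading constant as $\epsilon\to0$. We also find the optimal order of the unbiased variance when users may first suppress surplus items, as in the CRIAD protocol. For $\epsilon\le1$, CRIAD with $s$ samples exceeds it by a factor $\Omega(s)$.

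## 1. Introduction

A subset counting query asks how many items of a given category the users hold in total. Ye et al. [1] proposed to answer it under LDP by randomizing indexes. In their protocol CRIAD, a user suppresses surplus items, adds dummy bits, and reports $s$ sampled bits without their positions. They prove privacy and a variance bound, but no lower bound. This leaves open how much the secrecy of the positions contributes, and how much it could contribute.

One might expect it to contribute nothing. Amplification by subsampling relies on neighboring inputs that differ in few places, whereas LDP must hide a change of all $d$ bits. The following example shows that secrecy helps nevertheless.

**Example.** *Let $\epsilon\le\ln2$ and $\tau=\tanh(\epsilon/2)$. A user reads two independent uniformly random bits of her vector. She reports a sign with mean $\tau$ if they agree, and with mean $-3\tau$ if they disagree. For every vector, they disagree with probability at most $1/2$. The overall mean therefore lies in $[-\tau,\tau]$, which gives $\epsilon$-LDP provided that the indexes stay secret. One item shifts the mean by about $8\tau/d$. Randomized response on the OR of the two bits shifts it by only about $4\tau/d$.*

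We develop this effect and prove that it cannot be developed further. Throughout, $\epsilon\le1$ and the bound $K$ on a user's items is known. Our contributions are as follows.

- **The minimax error.** For users who read at most $s$ bits and report once, and for $n\epsilon^2\ge1$, we determine the minimax error in all five parameters (Theorems 1 and 2). The lower bound allows adaptive sampling, sequential interaction and biased estimators.
- **The worth of a hidden index.** In this model, the largest possible gain over published indexes is $\Theta(1+\min\{s,\ln(1/\epsilon)\}^2)$ (Corollary 1). For unbiased estimation with $K=1$ we find the leading constant as $\epsilon\to0$ in large categories. The gain is asymptotic to $s^2$ when $s\le\log_2(1/\epsilon)$, and to $4\ln^2(1/\epsilon)$ when $s/\ln(1/\epsilon)\to\infty$ (Theorem 3).
- **The distance from CRIAD to the optimum.** Suppression inspects the whole vector, so we treat it separately. With suppression, the optimal unbiased variance per user is $\Theta(K^2/\epsilon^2+Kd/(s\epsilon))$. CRIAD is a factor $\Omega(s)$ above it (Theorems 4 and 5).

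Section 2 defines the problem. Section 3 presents our mechanism, and Section 4 proves the matching lower bounds. Section 5 treats suppression and CRIAD. Section 6 reviews related work, and Section 7 concludes.

## 2. Preliminaries and Problem Definition

### 2.1 Local Differential Privacy

A user holds $x\in\{0,1\}^d$, the indicator vector of her items in the category. We write $|x|$ for its number of ones. A mechanism outputs a report $y$ from a countable set, with probability $p_y(x)$.

**Definition 1 (LDP).** A mechanism is $\epsilon$-LDP if $p_y(x)\le e^\epsilon p_y(x')$ for all $y$ and all $x,x'\in\{0,1\}^d$.

We assume $0<\epsilon\le1$ and write $\tau=\tanh(\epsilon/2)$, so that $\epsilon/e\le\tau\le\epsilon/2$.

### 2.2 Problem Definition

Let $1\le s,K\le d$ be integers.

**Definition 2 (Sampling mechanisms).** An *$s$-sample mechanism* reads at most $s$ bits of $x$, possibly at random and adaptively, and computes a report. It is *open-index* if the report includes the set of indexes read. The *hidden-index* class imposes no such requirement.

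In a protocol, each of $n$ users runs one $\epsilon$-LDP $s$-sample mechanism. It may be chosen using public coins and earlier reports. The collector outputs an estimate $\hat Q$ of $Q=\sum_i|x_i|$. The *risk* is the maximum of $\mathbb E(\hat Q-Q)^2$ over inputs with $|x_i|\le K$ for all $i$.

Set $L=\ln(1/\epsilon)$ for the hidden-index class and $L=0$ for the open-index class. Put $N=\epsilon\sqrt n$ and

$$
\Lambda_r=1+\frac sr+\frac{s\min\{s,L\}}{r^2},\qquad
W=K+\max_{1\le r\le K}\min\Big\{\frac d{\Lambda_r},\,KN^{1/r}\Big\},\tag{1}
$$

where $r$ is an integer. We will show that the minimax risk is $\Theta(nW^2/\epsilon^2)$ whenever $N\ge1$.

### 2.3 Solutions from Existing Work

**Clip and perturb.** A user who reads her whole vector can clip $|x|$ at $K$ and apply a one-bit mechanism [2, 3]. The risk is $O(nK^2/\epsilon^2)$, which is optimal in order. The sample budget is therefore what makes our question nontrivial.

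**Sample and perturb.** A user can instead apply the same mechanism to a clipped count of her sampled bits. This remains private when the indexes are published, so it makes no use of their secrecy.

## 3. CHI: Counting via Hidden Index

In this section we present our mechanism, CHI. We first isolate the freedom that a hidden index provides, then build a statistic that uses it.

### 3.1 Open Index vs. Hidden Index

The one-bit mechanism of [2, 3] needs a bounded input. With hidden indexes, only the *mean* of the input must obey that bound. The input itself may overshoot by a factor $1/\tau$.

**Lemma 1.** *Let $Z$ be a random statistic of at most $s$ bits of $x$. Suppose that $|\mathbb E[Z\mid x]|\le U$ for all $x$, and that $|Z|\le U/\tau$ always. Report $Y\in\{-1,1\}$ with $\mathbb E[Y\mid Z]=\tau Z/U$. This is $\epsilon$-LDP, and $UY/\tau$ has mean $\mathbb E[Z\mid x]$ and variance at most $U^2/\tau^2$. If $|Z|\le U$ always and the indexes are independent of $x$, they may be published.*

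*Proof.* The report is well defined because $|\tau Z/U|\le1$. Each sign has probability in $[\frac{1-\tau}2,\frac{1+\tau}2]$, and $\frac{1+\tau}{1-\tau}=e^\epsilon$. In the last case this also holds conditionally on the indexes. The moments are immediate. ∎

### 3.2 A Chebyshev Statistic

Let $T_k$ be the Chebyshev polynomial, so that $T_k(1-2\sin^2\gamma)=\cos2k\gamma$. Define the convex function

$$D(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u),\qquad 0\le u\le1 .$$

It satisfies $D(1)=\ln2$, $D(u)\le u$, and $D(u)\sim u^2/2$ as $u\to0$.

**Lemma 2.** *For integers $1\le k\le b$ there are numbers $\beta_0,\dots,\beta_b$ with $|\beta_j|\le(b+1)e^{bD(k/b)}$ such that $\mathbb E\beta_J=T_k(1-2\theta)$ whenever $J\sim\mathrm{Bin}(b,\theta)$.*

*Proof.* Write $(1+z)^{b+k}(1-z)^{b-k}=\sum_lA_lz^l$ and $\theta=\sin^2\gamma$. Taking the real part of $(\cos\gamma+i\sin\gamma)^{b+k}(\cos\gamma-i\sin\gamma)^{b-k}$ gives

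$$\cos2k\gamma=\sum_j(-1)^jA_{2j}\,\theta^j(1-\theta)^{b-j}.$$

So we take $\beta_j=(-1)^jA_{2j}/\binom bj$.

On $|z|=R$ we have $|1+z|^2+|1-z|^2=2(1+R^2)$. Weighted AM–GM then gives $|1+z|^{b+k}|1-z|^{b-k}\le(1+R^2)^be^{bD(k/b)}$. Apply Cauchy's estimate and optimize over $R$:

$$|A_{2j}|\le \frac{e^{bD(k/b)}}{\max_\theta\theta^j(1-\theta)^{b-j}}\le (b+1)\binom bj e^{bD(k/b)}.$$

The last step bounds the maximum from below by the integral over $[0,1]$. ∎

To use the lemma, draw $b$ blocks of $w$ indexes, all independent and uniform. Let $J$ count the blocks that contain a one, and set $H=(1-\beta_J)/2$. For $|x|=t$,

$$\mathbb EH=h(t):=\sin^2\!\Big(k\arcsin\sqrt{1-(1-t/d)^w}\Big)\in[0,1].\tag{2}$$

The slope of $h$ at zero is $k^2w/d$. When $b=k$, this is $k$ times the slope of the OR of the same samples.

To undo the curvature of $h$, we use its local inverse

$$\psi(z)=d\Big(1-\big(1-\sin^2(k^{-1}\arcsin\sqrt z)\big)^{1/w}\Big).$$

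### 3.3 CHI: Putting Things Together

**Algorithm 1 (CHI).** If $KN\le W$, the collector outputs $0$. Otherwise, let $r\le K$ be the largest integer with $d/\Lambda_r\le W$. It exists, since (1) and $KN>W$ force $d/\Lambda_1\le W$. Put $\lambda=\min\{s,L\}/r$. Each user computes $Z$ by the first rule that applies.

1. **One sample.** If $W\ge d/60$, read one uniformly random bit $x_j$. Set $Z=dx_j$ and $U=d$.
2. **Capped count.** If $\lambda<4$, read $\sigma=\min\{s,\lfloor dr/(3W)\rfloor\}$ bits without replacement, and let $J$ be the number of ones. Set $Z=(d/\sigma)\min\{J,r\}$ and $U=dr/\sigma$.
3. **Chebyshev groups.** Otherwise let $k_0=\lfloor\lambda/2\rfloor$ and $w_0=\lfloor s/(rk_0)\rfloor$. Take the first pair $(k,w)$ in the list
$$(2,1),(3,1),\dots,(k_0,1),(k_0,2),\dots,(k_0,w_0)$$
with $k^2w\ge d/(15W)$. Compute $r$ independent copies $H_1,\dots,H_r$ of $H$, with $b=k$. Let $h_i=h(i)$, and let $c_j=\psi[h_0,\dots,h_j]$ be the divided differences of $\psi$. Set
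$$Z=\sum_{j=1}^rc_j\prod_{i=0}^{j-1}(H_{i+1}-h_i),\qquad U=\psi(1).$$

The user releases $Y$ as in Lemma 1, and the collector sums the values $UY/\tau$. In the open-index class $\lambda=0$, so Rule 3 never applies.

### 3.4 Privacy and Utility Analysis

**Lemma 3.** *Algorithm 1 reads at most $s$ bits and meets the conditions of Lemma 1, with $U\le60W$. Under Rules 1 and 2, $|Z|\le U$. The statistic $Z$ is unbiased for $|x|\le r$, and its bias is at most $60W(K/W)^{r+1}$ in absolute value for $|x|\le K$.*

*Proof.* The claims are clear for Rule 1. Otherwise $\Lambda_r\ge d/W>60$, so

$$d/W\le2(\Lambda_r-1)=2(s/r)(1+\lambda).\tag{3}$$

*Rule 2.* By (3), $dr/s\le10W$, and hence $3W\le U\le10W$. The cap is inactive for $|x|\le r$. For $|x|\le K$, the bias is at most

$$\frac d\sigma\,\mathbb E\binom J{r+1}\le\frac d\sigma\,\frac{(K\sigma/d)^{r+1}}{(r+1)!}\le U\Big(\frac{3K}U\Big)^{r+1}\le3W\Big(\frac KW\Big)^{r+1}.$$

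*Rule 3: parameters.* We have $k_0\ge\lambda/3$ and $w_0\ge s/(2rk_0)$. By (3), $k_0^2w_0\ge\lambda s/(6r)\ge d/(15W)$, so the pair $(k,w)$ exists. Along the list, $k^2w$ starts at $4<d/(15W)$ and grows by factors of at most $9/4$. Hence

$$\frac d{15W}\le k^2w\le\frac d{6W}.$$

The user reads at most $rkw\le s$ bits, and $2kr\le L$.

For $t\le K$, the angle in (2) is at most $\frac\pi2\sqrt{k^2wt/d}\le\frac\pi2\sqrt{K/(6W)}<\frac\pi4$. So on $[0,K]$ the function $h$ is strictly increasing, with $\psi(h(t))=t$ and $h(t)\le K/(2W)\le1/2$. Also,

$$U=d\big(1-\cos^{2/w}\tfrac\pi{2k}\big)\le\frac dw\tan^2\frac\pi{2k}\le\frac{4d}{k^2w}\le60W.$$

*Rule 3: positivity.* We use the identity $\cos(2a\arcsin\sqrt z)={}_2F_1(a,-a;\frac12;z)$ [17] with $a=1/k$. All nonconstant coefficients on the right are negative, so $\sin^2(k^{-1}\arcsin\sqrt z)$ has nonnegative Taylor coefficients. The same holds for $1-(1-z)^{1/w}$, and therefore for $\psi$. Consequently, the divided differences of $\psi$ on $[0,1]$ are nonnegative and nondecreasing in each argument.

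Let $P(z)=\sum_{j=1}^rc_j\prod_{i<j}(z-h_i)$. This is the Newton interpolant of $\psi$ at $h_0=0,h_1,\dots,h_r$, so

$$\psi(z)-P(z)=\psi[h_0,\dots,h_r,z]\prod_{i=0}^r(z-h_i).\tag{4}$$

Taking $z=1$ shows that $0\le P(1)\le U$.

*Rule 3: bounds on $Z$.* Independence gives $\mathbb E[Z\mid x]=P(h(|x|))$. Since $h_i\le1/2$, we have $|z-h_i|\le1-h_i$ on $[0,1]$. Thus $|\mathbb E[Z\mid x]|\le P(1)\le U$ for **every** $x$.

Lemma 2 gives $|\beta_j|\le4^k$. Hence $|H_{i+1}-h_i|\le4^k\le e^{2k}(1-h_i)$, using $k\ge2$. It follows that

$$|Z|\le e^{2kr}P(1)\le U/\epsilon\le U/\tau.$$

*Rule 3: bias.* For $t\le r$ we have $P(h(t))=t$. For $r<t\le K$, compare (4) at $z=h(t)$ with (4) at $z=1$:

$$0\le t-P(h(t))\le U\prod_{i=0}^r\frac{h(t)-h_i}{1-h_i}\le U\,h(t)^{r+1}\le60W(K/W)^{r+1}.\qquad∎$$

**Theorem 1.** *For $N\ge1$, in either class, Algorithm 1 is a non-interactive $\epsilon$-LDP protocol with risk $O(nW^2/\epsilon^2)$.*

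*Proof.* If $KN\le W$, the risk is at most $n^2K^2\le nW^2/\epsilon^2$. Otherwise Lemmas 1 and 3 give privacy and a total variance of $O(nW^2/\epsilon^2)$.

If $r=K$, there is no bias. If $r<K$, then $d/\Lambda_{r+1}>W$, so (1) forces $KN^{1/(r+1)}\le W$. The total squared bias is then at most $(60nW/N)^2=3600\,nW^2/\epsilon^2$. ∎

## 4. The Limits of Randomized Index

In this section we show that CHI is optimal. The probability of a report is a polynomial that is nearly constant on $[0,1]$ and has nonnegative Bernstein coefficients. We prove that such a polynomial can be extrapolated far beyond $K$, and we turn the extrapolation formula into hard input distributions.

### 4.1 Reports as Polynomials

Fix an $\epsilon$-LDP $s$-sample mechanism and a possible report, with probability $p(x)$. Then $p(0)>0$. Let $\bar p(t)$ be the average of $p$ over $|x|=t$. Let $F(\theta)$ be its average when the bits are independent Bernoulli($\theta$).

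For fixed coins, the mechanism is a decision tree of depth at most $s$. So $p$ is a nonnegative combination of conjunctions of $s$ literals, and

$$F(\theta)=\sum_{j=0}^sB_j\binom sj\theta^j(1-\theta)^{s-j},\qquad B_j\ge0 .$$

A monomial in $j$ distinct bits has averages $\theta^j$ and $e_j(t)=\binom tj/\binom dj$ in the two experiments. Hence, with the same coefficients $a_j$,

$$f(\theta):=\frac{F(\theta)-p(0)}{(e^\epsilon-1)p(0)}=\sum_{j=1}^sa_j\theta^j,\qquad \bar f(t):=\frac{\bar p(t)-p(0)}{(e^\epsilon-1)p(0)}=\sum_{j=1}^sa_je_j(t).$$

Privacy gives $|f|\le1$ on $[0,1]$ and $|\bar f|\le1$ on $\{0,\dots,d\}$.

For complex $z$, put $\rho=|z|+|1-z|\ge1$. Since $B_j\ge0$, we have $|F(z)|\le\rho^sF(|z|/\rho)\le e^\epsilon p(0)\rho^s$. This gives $|f(z)|\le\rho^s/\tau$.

For an open-index mechanism, $p$ depends only on the bits named in the report. Each $B_j$ is then an average of values of $p$. So the Bernstein coefficients of $f$ lie in $[-1,1]$, and $|f(z)|\le\rho^s$.

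If $z=\sin^2(\phi/2)$ and $\operatorname{Im}\phi=v$, then $\rho=\cosh v$. In both classes, therefore,

$$|f(\sin^2(\phi/2))|\le e^{1+L}\cosh^sv.\tag{5}$$

**Lemma 4.** *For all integers $r,j\ge1$, we have $|a_j|\le e^{2r}(2\Lambda_r)^j$.*

*Proof.* Let $M(v)$ be the maximum of $|f(\sin^2(\phi/2))|$ on the line $\operatorname{Im}\phi=v\ge0$. Then $M(0)\le1$.

Put $R=1/(2\Lambda_r)$. A point with $|z|=R$ has $\cosh v\le1+2R$, so $v\le2\sqrt R$. By Cauchy's estimate, it suffices to show that $M(v)\le e^{2r}$ for these $v$.

Suppose that $s\le r+L$. Then $\Lambda_r\ge s^2/r^2$. The function is a trigonometric polynomial of degree at most $s$, so the maximum principle gives $M(v)\le e^{sv}\le e^{2r}$.

Suppose instead that $s>A:=r+L$, and put $v_0=\sqrt{2A/s}$. Then $\Lambda_r\ge sA/r^2$, so $v\le(r/A)v_0\le v_0$. By (5), $\ln M(v_0)\le1+L+sv_0^2/2\le2A$. Hadamard's three-lines theorem gives $\ln M(v)\le2Av/v_0\le2r$. ∎

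### 4.2 Hard Input Distributions

**Lemma 5.** *Let $1\le r\le K$, and let $\Delta$ be an integer with $K\le\Delta\le d/(200\Lambda_r)$. There is a signed measure $\mu$ on $\{0,\dots,K\}$ with*

$$\sum_t\mu(t)=0,\qquad\sum_tt\mu(t)=\Delta,\qquad\|\mu\|_1\le1+(11\Delta/K)^r,$$

*such that $|\sum_t\mu(t)\bar f(t)|\le2$ for every report of every mechanism in the class.*

*Proof.* Let $\nu=\lfloor K/r\rfloor\ge K/(2r)$. Let $\ell_0,\dots,\ell_r$ be the Lagrange basis for the nodes $0,\nu,\dots,r\nu$, and set

$$\mu=\sum_i\ell_i(\Delta)\,\delta_{i\nu}-\delta_0 .$$

Interpolation is exact in degree at most $r$, which gives the two equalities. The norm bound follows from

$$\sum_i|\ell_i(\Delta)|\le\sum_i\frac{(\Delta/\nu)^r}{i!(r-i)!}=\frac{(2\Delta/\nu)^r}{r!}\le\Big(\frac{11\Delta}K\Big)^r .$$

For integers $0\le t\le d$ we have $0\le e_j(t)\le(t/d)^j$. So for $j>r$, the error in extrapolating $e_j$ to $\Delta$ is at most

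$$(\Delta/d)^j+(11\Delta/K)^r(K/d)^j\le2(11\Delta/d)^j .$$

Since $\bar f(0)=0$ and $22/200<e^{-2}$, Lemma 4 yields

$$\Big|\sum_t\mu(t)\bar f(t)-\bar f(\Delta)\Big|\le2e^{2r}\sum_{j>r}\Big(\frac{22\Lambda_r\Delta}d\Big)^j<1 .$$

Finally, $|\bar f(\Delta)|\le1$. ∎

### 4.3 The Minimax Error

**Theorem 2.** *For $N\ge1$, in either class, every protocol has risk $\mathcal R=\Omega(nW^2/\epsilon^2)$. Hence the minimax risk is $\Theta(nW^2/\epsilon^2)$, with absolute constants.*

*Proof.* **Step 1.** Give each user, independently and with equal probability, either the zero vector or a fixed vector of weight $K$. The likelihood of a transcript factors over users. The inputs therefore remain independent under the posterior, with odds in $[e^{-1},e]$. The posterior variance of $Q$ gives

$$\mathcal R\ge nK^2\frac e{(1+e)^2}\ge\frac{nK^2}6 .$$

**Step 2.** Let $\mu$ be a signed measure on $\{0,\dots,K\}$ with total mass $0$, first moment $\Delta>0$, and $\|\mu\|_1\le2N$. Suppose that $|\sum_t\mu(t)\bar f(t)|\le2$ for all $\bar f$. With $\alpha=1/(20N)$, define the probability distributions

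$$\pi_\pm=|\mu|/\|\mu\|_1\pm\alpha\mu .$$

Each user independently draws $t\sim\pi_\pm$, and then a uniformly random vector of weight $t$.

Condition on the public coins and earlier reports. The two laws $P_\pm$ of the next report satisfy

$$|P_+(y)-P_-(y)|\le4\alpha(e^\epsilon-1)p_y(0),\qquad P_-(y)\ge e^{-\epsilon}p_y(0).$$

Thus $\chi^2(P_+\|P_-)\le16\alpha^2(e^\epsilon-1)^2e^\epsilon\le130\alpha^2\epsilon^2<1/(3n)$. By the chain rule, the transcripts have KL divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

The two expectations of $Q$ differ by $2\alpha n\Delta$. Under one of the two priors, $\hat Q$ therefore misses $\mathbb EQ$ by at least $\alpha n\Delta$ with probability at least $1/4$. The standard deviation of $Q$ is at most $K\sqrt n/2$. The triangle inequality and Step 1 give

$$\frac{\Delta\sqrt n}{40\epsilon}\le\sqrt{\mathcal R}+\frac{K\sqrt n}2\le\frac94\sqrt{\mathcal R}.$$

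**Step 3.** The measure $\delta_K-\delta_0$ qualifies for Step 2, with $\Delta=K$. For each $r\le K$, let

$$\Delta_r=\big\lfloor\min\{d/\Lambda_r,\,KN^{1/r}\}/200\big\rfloor .$$

If $\Delta_r\ge K$, Lemma 5 supplies a qualifying measure, of norm at most $1+N$. Hence $\sqrt{\mathcal R}\ge\max\{K,\Delta_1,\dots,\Delta_K\}\sqrt n/(90\epsilon)$. This maximum is $\Omega(W)$. ∎

**Corollary 1.** *For $N\ge1$, the ratio of the open-index to the hidden-index minimax risk is $O(1+\min\{s,\ln(1/\epsilon)\}^2)$. It has exactly this order whenever $K\sqrt N\,\Lambda_1\le d\le KNs$, where $\Lambda_1$ takes its hidden-index value.*

*Proof.* The two values of each $\Lambda_r$ differ by a factor of at most $1+\min\{s,\ln(1/\epsilon)\}$, and so do the two values of $W$. In the stated range, $W\le2d/\Lambda_1$ for hidden indexes and $W\ge d/(1+s)$ for open ones. ∎

For every $s$, $K$ and $\epsilon$, this range is nonempty once $n$ is large enough.

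### 4.4 The Leading Constant

Let $V$ be the infimum of the worst-case variance over $|x|\le1$, among estimators of $|x|$ that use one report and are unbiased for $|x|\le1$. Here $L=\ln(1/\epsilon)$. Let $\kappa$ be the largest number in $(0,s]$ with $sD(\kappa/s)\le L$.

**Theorem 3.** *As $\epsilon\to0$ and $\kappa^2/d\to0$, uniformly in $s$,*

$$V_{\rm open}=(1+o(1))\frac{d^2}{\epsilon^2s^2},\qquad V_{\rm hidden}=(1+o(1))\frac{d^2}{\epsilon^2\kappa^4}.$$

Note that $\kappa=s$ for $s\le\log_2(1/\epsilon)$, and that $\kappa^2\sim2sL$ when $s/L\to\infty$.

*Proof.* **Lower bounds.** We have $\bar p_y(1)-p_y(0)=(e^\epsilon-1)p_y(0)\,a_1/d$, where $a_1$ depends on $y$. An unbiased estimator $\hat t$ satisfies $\sum_y\hat t(y)(\bar p_y(1)-p_y(0))=1$. Cauchy–Schwarz gives

$$V\ge\frac{d^2}{(e^\epsilon-1)^2\sup a_1^2}.$$

For open indexes, $a_1$ is $s$ times the Bernstein coefficient of $f$ of index one, so $|a_1|\le s$.

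For hidden indexes, privacy implies that $f([0,1])$ is an interval of length at most $1$. It contains $0$. Let $c$ be its midpoint, and put $\Phi(\phi)=f(\sin^2(\phi/2))-c$. Then $\Phi$ is even, $|\Phi|\le1/2$ on the real line, and $\Phi''(0)=a_1/2$. If $\kappa=s$, Bernstein's inequality $|\Phi''(0)|\le s^2\sup_{\mathbb R}|\Phi|$ gives $|a_1|\le\kappa^2$.

If $\kappa<s$, set $v=\operatorname{artanh}(\kappa/s)$. Then $L=sD(\kappa/s)=\kappa v-s\ln\cosh v$. So $\kappa v\ge L$, and (5) gives $|\Phi|\le4e^{\kappa v}$ on the strip $|\operatorname{Im}\phi|\le v$.

Integrate $\Phi(\phi)/(\phi^2\sin\kappa\phi)$ around this strip. Use vertical sides midway between poles, whose contributions tend to zero. On the horizontal sides $|\sin\kappa\phi|\ge\sinh\kappa v$, so they contribute $O(1/v)$. The residue theorem gives

$$\frac{\Phi''(0)}{2\kappa}+\frac{\kappa\Phi(0)}6+\sum_{j\ne0}\frac{(-1)^j\kappa\,\Phi(j\pi/\kappa)}{\pi^2j^2}=O(1/v).$$

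Since $\sum_{j\ne0}(\pi j)^{-2}=1/3$, we obtain $|a_1|\le\kappa^2+O(\kappa/v)\le\kappa^2(1+O(1/L))$.

**Upper bounds.** For open indexes, read $s$ bits without replacement. Apply Lemma 1 to $(d/s)(\mathrm{OR}-1/2)$ with $U=d/(2s)$, and add $d/(2s)$ to the estimate. The variance is at most $d^2/(4s^2\tau^2)$.

For hidden indexes, we choose $b,k,w$ with

$$bw\le s,\qquad (b+1)e^{bD(k/b)}\le e^L,\qquad k^2w\sim\kappa^2 .$$

For large $L$, the following choices work.

- If $s\le L$, take $b=k=s=\kappa$ and $w=1$.
- If $L<s\le L^3$, take $b=s$, $w=1$ and $k=\lfloor(1-\eta)\kappa\rfloor$, where $\eta=\ln(b+1)/L=o(1)$. Convexity gives $bD(k/b)\le(1-\eta)L$. Since $\kappa\ge L$, the rounding is negligible.
- If $s>L^3$, take $b=\lceil L^2\rceil$ and $w=\lfloor s/b\rfloor$. Choose $k$ by the previous rule with $b$ in place of $s$. Then $k^2w\sim2bLw\sim2sL\sim\kappa^2$.

Apply Lemma 1 to $Z=\beta_J$ with $U=1$. The estimator $(1-Y/\tau)/(2h(1))$ is unbiased for $|x|\le1$, and its variance is at most $1/(2\tau h(1))^2$. Since $\kappa^2/d\to0$, equation (2) gives $h(1)\sim\kappa^2/d$. ∎

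## 5. Suppression and the Comparison with CRIAD

We now let a user first delete items until at most $K$ remain, and then run an $s$-sample mechanism. That mechanism needs to be private only on vectors with $|x|\le K$. CRIAD with one group and $m$ dummies has this form, with $K=d-m$.

### 5.1 The Optimal Variance with Suppression

**Theorem 4.** *With suppression, every estimator from one report that is unbiased for $|x|\le K$ has variance at $x=0$ at least*

$$\frac{K^2}{(e^\epsilon-1)\min\{1-e^{-\epsilon},\,Ks/d\}}.\tag{6}$$

*Some such estimator has variance at most $\max\{16K^2/\epsilon^2,\ 4Kd/(s\epsilon)\}$ for all $|x|\le K$. The optimum is therefore $\Theta(K^2/\epsilon^2+Kd/(s\epsilon))$.*

*Proof.* Fix the coins and consider the run on $x=0$. A uniformly random vector of weight $K$ avoids all the indexes read with probability at least $1-Ks/d$, and it then produces the same report.

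Let $q_0$ be the minimum in (6). Together with privacy, this shows that $X=\bar p_y(K)/p_y(0)$ lies in $[1-q_0,e^\epsilon]$. For $y$ drawn at $x=0$, the mean of $X$ is $1$, so $\operatorname{Var}X\le q_0(e^\epsilon-1)$. Unbiasedness gives $\operatorname{Cov}(\hat t,X)=K$, and Cauchy–Schwarz gives (6).

For the upper bound, put $q=\min\{Ks/d,\epsilon/4\}$ and $a=\epsilon/(2q)\ge2$. Each of $s$ independent draws reads a uniformly random bit with probability $qd/(Ks)$, and a dummy zero otherwise. The number $J$ of ones is binomial with mean $q|x|/K\le q$.

Add $\Gamma$ dummy ones, where $\Pr[\Gamma=j]\propto(1+a)^{-j}$ for $j\ge0$, and report $y=J+\Gamma$. Then

$$\frac{p_y(x)}{p_y(0)}=\mathbb E\big[(1+a)^J\mathbf 1_{J\le y}\big]\in[1-q,\,e^{aq}]\subseteq[e^{-\epsilon/2},e^{\epsilon/2}],$$

so the mechanism is $\epsilon$-LDP. The estimator $(K/q)(y-1/a)$ is unbiased. Its variance is at most

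$$\frac{K^2}{q^2}\Big(q+\frac{1+a}{a^2}\Big)\le\frac{4K^2}{q\epsilon}.\qquad∎$$

### 5.2 How Far CRIAD Can Be Improved

CRIAD splits the category into $g$ groups of size $d'=d/g$. A user picks a group, keeps at most $d'-m$ of its ones, adds $m$ dummy ones, and draws $s\le m$ bits without replacement. If $J$ of them are ones, her count is estimated by $g((d'+m)J/s-m)$. The privacy condition is $\binom{d'}s/\binom ms\le e^\epsilon$ [1]. The expected estimate never exceeds $K=d-gm$, so CRIAD cannot be unbiased beyond this threshold.

**Theorem 5.** *Let $\epsilon\le1$, and let $s\le m<d/g$ satisfy the privacy condition. CRIAD has variance at least $d^2/(2es)$ at $x=0$. The mechanism of Theorem 4, with the same $\epsilon$, $s$ and threshold $K=d-gm$, has variance at most $16d^2/s^2$ for all $|x|\le K$. If $s=g=1$ and $e^\epsilon=d/m$, CRIAD attains (6) exactly.*

*Proof.* The privacy condition implies $s\ln(d'/m)\le\epsilon$. Hence $m\ge d'/e$ and $K=d(1-m/d')\le\epsilon d/s$. Substituting this bound on $K$ into Theorem 4 gives $16d^2/s^2$.

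At $x=0$, the hypergeometric variance formula gives CRIAD the variance

$$\frac{g^2md'}s\cdot\frac{d'+m-s}{d'+m-1}\ge\frac{d^2}{2es}.$$

For $s=g=1$ and $e^\epsilon=d/m$, both this variance and (6) equal $md$. ∎

## 6. Related Work

**LDP for numerical data.** The release in Lemma 1 is the one-bit mechanism of Duchi et al. [2] and Ding et al. [3], used under a weaker condition on its input. Park et al. [4] recently determined the exact minimax error for unbiased estimation of bounded scalars when $\epsilon\le0.712$. These works give the user full access to her value. For our problem, their lower bounds have order $nK^2/\epsilon^2$ and do not depend on $s$. To our knowledge, Theorem 2 is the first lower bound that captures the effect of hiding the sampled indexes.

**Sampling and dummies.** The closest work is [1], which introduced subset counting through randomized indexes. Amplification by subsampling is analyzed in [5], and Wang et al. [6] use it for set-valued data. Theorem 4 relies on that familiar effect, which suppression makes available. Murakami et al. [7] combine sampling with geometric dummy counts in an augmented shuffle model, and the construction in Theorem 4 adapts this idea to a single user.

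Work on user-level LDP [8, 9] protects every possible realization of a user's samples, which corresponds to our open-index class. Blocki et al. [10] prove query lower bounds for private algorithms in the central model.

**Polynomial methods.** Symmetrizing a query algorithm is classical [11]. Lorentz [12] bounded the derivatives of polynomials with nonnegative Bernstein coefficients, and Taylor [13] recently applied such bounds to Bernoulli factories. The closest precedent for our logarithmic factor is the Markov-type inequality of Servedio, Tan and Thaler [14] for polynomials with bounded coefficients.

Chebyshev estimators paired with moment-based priors appear in Wu and Yang [15]. Polyanskiy, Suresh and Wu [16] use the three-lines theorem to bound estimation error. The contour argument in Theorem 3 is a variant of the classical Riesz interpolation formula, and the variance lower bounds are instances of the Hammersley–Chapman–Robbins inequality.

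## 7. Conclusion

For $n^{-1/2}\le\epsilon\le1$, we determined the minimax error of subset counting from $s$ sampled bits per user. Without suppression, hiding the indexes gains at most a constant factor at any fixed $\epsilon$. The gain can grow as $\ln^2(1/\epsilon)$, and CHI attains it. With suppression, a geometric number of dummies achieves the optimal order of unbiased variance and improves on CRIAD by a factor $\Omega(s)$.

Our bounds do not cover large $\epsilon$, approximate LDP, or protocols in which a user reports more than once. We leave these cases, and the leading constant for $K\ge2$, to future work.
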